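\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newcommand{\stitle}[1]{\vspace{0.5ex}\noindent\textbf{#1}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\EL}{E_{\mathsf{L}^1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{Optimal Range Counting under Metric-based Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metric-based local differential privacy lets the indistinguishability of two private values weaken with their distance. For range counting on $[m]^D$ under the metric $\eps\|x-x'\|_1$, Xiang, Ding, He and Zhou showed that this relaxation removes the domain size from the error. For $n$ data owners and small $\eps$, however, their expected squared error is of order $n(2/\eps^2)^D$.

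We determine the optimal error, including its leading constant. Let $L=\min(m,1/\eps)$. We give an unbiased single-round mechanism with expected squared error at most
\[
(1+o(1))^D\cdot\frac{2Dn}{\eps^2}\Big(\frac{2\ln^2L}{\pi^2}\Big)^{D-1}\qquad(L\to\infty),
\]
and prove a matching lower bound for large $n$, even for biased and interactive mechanisms. For each fixed $D$, we also determine the optimal single-round error up to a constant factor for all $n$, $m$ and $\eps$.
\end{abstract}

\section{Introduction}
Under local differential privacy (LDP), every data owner randomizes her value before it leaves her hands, so the data collector need not be trusted. The cost is accuracy. For multi-dimensional range queries, the standard LDP mechanisms lose a factor $\log^2m$ in squared error for each attribute with $m$ values \cite{cks,wang}.

Metric-LDP \cite{andres,alvim} protects nearby values more strongly than distant ones, which suits attributes such as age and location. Xiang, Ding, He and Zhou \cite{xdhz} used it to answer range queries with an error that does not depend on $m$. In exchange, every attribute costs a factor of about $2/\eps^2$. This matters most on fine grids, where independence of $m$ is most attractive. The parameter $\eps$ is the privacy loss per grid step, so refining the grid at a fixed level of protection makes $\eps$ small.

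In this paper we show that $1/\eps^2$ has to be paid only once. Each further attribute costs a factor of about $(2/\pi^2)\ln^2(1/\eps)$, however large the domain is, and on large domains no mechanism does better.

\subsection{Preliminaries}
There are $n$ data owners, and owner $i$ holds $x^{(i)}\in[m]^D$, where $m\ge2$. We use the metric $\EL(x,x')=\eps\|x-x'\|_1$.

\begin{definition}[Metric-LDP \cite{andres,alvim}]\label{def}
A randomized algorithm $\mathcal A$ is $\EL$-LDP if
$\Pr[\mathcal A(x)\in S]\le e^{\eps\|x-x'\|_1}\Pr[\mathcal A(x')\in S]$
for all inputs $x,x'$ and all events $S$.
\end{definition}

It suffices to check this for \emph{neighbors}, that is, for $\|x-x'\|_1=1$.

\stitle{Mechanisms.} In a \emph{single-round} mechanism, the owners independently run $\EL$-LDP algorithms, which may differ from owner to owner. An \emph{interactive} mechanism has finitely many rounds. Each message of an owner may depend on her value, her own coins and all earlier messages. The whole transcript must satisfy the inequality of Definition~\ref{def} when one owner's value changes. In both models the collector may process the transcript arbitrarily.

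\subsection{Problem Statement and Main Results}
A \emph{range} is a product $R=I_1\times\dots\times I_D$ of integer intervals. Its count is $c(R)=|\{i:x^{(i)}\in R\}|$. From one transcript, the collector must produce an estimate $\hat c(R)$ for every $R$. The error of a mechanism is
\[
\Err=\max_{x^{(1)},\dots,x^{(n)}}\ \max_R\ \E\big[(\hat c(R)-c(R))^2\big],
\]
and $\Err^*$ is its infimum over single-round mechanisms. For $\eps\le1$, put
\[
L=\min(m,1/\eps),\qquad \lambda=1+\ln L,\qquad V=\frac{2D}{\eps^2}\Big(\frac{2\lambda^2}{\pi^2}\Big)^{D-1}.
\]
Constants in asymptotic notation are absolute unless a subscript $D$ is shown.

\stitle{An improved mechanism (Section~\ref{sec:upper}).} For all $n,m,D$ and $\eps\le1$, we give an unbiased single-round mechanism with $\Err\le e^{O(D/\sqrt\lambda)}nV$. On a large two-dimensional grid, for example, the error as $\eps\to0$ drops from about $4n/\eps^4$ in \cite{xdhz} to about $(8/\pi^2)\,n\ln^2(1/\eps)/\eps^2$.

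\stitle{A matching lower bound (Section~\ref{sec:small}).} For an absolute constant $C$ and $n\ge C^DV$, every single-round mechanism has $\Err\ge e^{-O(D/\sqrt\lambda)}nV$. The same holds for interactive mechanisms when $n\ge(CL^2)^DV$.

\stitle{Larger privacy budgets (Section~\ref{sec:large}).} For $\eps\ge1$ and large $n$, we show that $\ln(1+\Err^*/n)=\Theta(De^{-\eps})$. Here the mechanism of \cite{xdhz} is already optimal up to the constant in the exponent, and exponential growth in $D$ cannot be avoided.

\section{Related Work: Range Queries and Techniques}
\stitle{Range queries under LDP.} Hierarchical and wavelet mechanisms \cite{cks,wang} have error $O_D(n\log^{2D}m/\eps^2)$ under $\eps$-LDP, and hence under $\EL$-LDP. Grid methods such as \cite{yang} improve accuracy in practice. Edmonds, Nikolov and Ullman \cite{enu} characterize single-round $\eps$-LDP for linear queries, up to polylogarithmic factors, through the factorization norm $\gamma_2$ and its approximate version. For ranges, $\gamma_2=\Theta_D(\log^Dm)$ \cite{mnt}. Liu, Chang and Hu \cite{lch} recently found the minimax rate for one-dimensional distribution functions under interactive $\eps$-LDP. Lower bounds for $\eps$-LDP do not carry over to the weaker metric guarantee.

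\stitle{Range queries under metric relaxations.} The closest work is \cite{xdhz}. To our knowledge, its bound is the best previously published one that is independent of $m$. In the central model, Haney, Machanavajjhala and Ding \cite{hmd} observed that taking differences along grid edges turns a range into its $(D-1)$-dimensional faces. This also explains our exponent $2D-2$. It is stated without proof in \cite{xdhz} that their method gives $O(nD\log^{2D-2}m/\eps^2)$ in the local model. Relative to that statement, we replace $m$ by $\min(m,1/\eps)$, find the leading constant, and prove optimality.

\stitle{Techniques.} Reporting one private bit about a random function is standard in LDP \cite{bs,djw}. We also use geometric noise \cite{grs} and random Fourier features \cite{rr}. The constant $(\ln m)/\pi$ for prefix sums is classical \cite{mathias}. Allocating noise by frequency gives sharp constants among Gaussian factorization mechanisms in the central model; see Lebeda, Nikolov and Tang \cite{lnt}. Our lower bounds use the van Trees inequality \cite{gl}, following Barnes, Chen and \"Ozg\"ur \cite{bco}, and build hard distributions from a dual witness, as in \cite{enu}. The main new ingredients are a random Lipschitz function with an asymptotically optimal spectrum, an unbiased reduction to a small window, and a witness that matches them.

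\section{Multi-dimensional Range Queries}\label{sec:upper}
Throughout this section $\eps\le1$.

\stitle{Notations.} For a finitely supported vector $v$ on $\Z^D$, let $v(R)=\sum_{x\in R}v(x)$ and $\tilde v(\xi)=\sum_xv(x)e^{\mathrm i\xi\cdot x}$. Integrals over frequencies written without a differential, and densities of frequencies, refer to the uniform probability measure on $[-\pi,\pi]$ or $[-\pi,\pi]^D$. We write $\Lip(f)$ for the largest difference of $f$ between neighbors. A random function $F$ has \emph{spectral density} $S$ if $\E[F(x)F(x')]=\int e^{\mathrm i\xi\cdot(x-x')}S(\xi)$ for all $x,x'$.

\stitle{Comparison to the existing approach.} The estimator of \cite{xdhz} multiplies $D$ separately privatized quantities, and so multiplies their second moments. We instead form products before randomizing, and randomize a single bit. A small part of the budget locates the value within a window of side about $1/\eps$, so the bit only has to resolve positions inside that window.

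\subsection{The Mechanism}\label{sec:mech}
\stitle{Parameters.} If $m>1/\eps$, let
\[
\eps_0=\frac{\eps}{2\lambda},\qquad\eps_1=\eps-\eps_0,\qquad w=\Big\lceil\frac{4\lambda^2}{\eps}\Big\rceil,\qquad Q=\{-w,\dots,w\}^D.
\]
If $m\le1/\eps$, let $\eps_0=0$, $\eps_1=\eps$ and $Q=[m]^D$. In both cases, let $M$ be the number of points on a side of $Q$, and put
\[
k=\lceil\ln M\rceil+3,\qquad \tau=\frac{\eps_1}{1+\eps_1k^4}.
\]
Section~\ref{sec:F} constructs a random function $F:\Z^D\to[-k^4,k^4]$ with $\Lip(F)\le1$.

\stitle{Encoding algorithm $\mathcal A(x)$.}
\begin{enumerate}
\item If $m>1/\eps$, draw $Z\in\Z^D$ with $\Pr[Z=z]\propto e^{-\eps_0\|z\|_1}$. Set $y=x+Z$ and $u=\clip(x-y)$, where $\clip$ truncates each coordinate to $[-w,w]$. If $m\le1/\eps$, set $y=0$ and $u=x$.
\item Draw $F$ independently, and then draw $b\in\{-1,1\}$ with $\Pr[b=1]=(1+\tau F(u))/2$.
\item Report $y$, $b$ and the vector $\mathbf f=(F(z))_{z\in Q}$.
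\end{enumerate}

\begin{proposition}
$\mathcal A$ is $\EL$-LDP.
\end{proposition}
\begin{proof}
Fix a report and replace $x$ by a neighbor. The probability of $y$ changes by a factor at most $e^{\eps_0}$, and the law of $\mathbf f$ does not change. The point $u$ moves by at most one step, so the probability of $b$ changes by a factor at most $1+\tau/(1-\tau k^4)=1+\eps_1\le e^{\eps_1}$.
\end{proof}

\stitle{Range query estimation.} Let $\Sigma=\E[\mathbf f\mathbf f^\intercal]$. From each report the collector forms
\[
\hat{\mathbf h}=\tau^{-1}b\,\Sigma^{-1}\mathbf f\in\mathbb R^Q,
\]
which estimates the indicator vector $\delta_u$ of $u$.

The bias caused by clipping is removed by deconvolution. Let $\kappa$ be the law of one coordinate of $Z-\clip(Z)$. Since $\Pr[|Z_1|>w]\le e^{-\eps_0w}\le e^{-2\lambda}$, we have $\|\delta_0-\kappa\|_1\le2e^{-2\lambda}<1$. Thus the series of convolution powers $\chi_1=\sum_{r\ge0}(\delta_0-\kappa)^{*r}$ converges, and $\chi_1*\kappa=\delta_0$. Put $\chi(t)=\prod_d\chi_1(t_d)$, or $\chi=\delta_0$ if $m\le1/\eps$. Then
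\begin{equation}\label{eq:chi}
\|\chi\|_1\le(1-2e^{-2\lambda})^{-D}.
\end{equation}
The answer to a range $R$ is
\begin{equation}\label{eq:est}
\hat c(R)=\sum_{i=1}^n\sum_{t\in\Z^D}\chi(t)\,\hat{\mathbf h}^{(i)}\big((R-y^{(i)}-t)\cap Q\big),
\end{equation}
where only finitely many terms are nonzero.

\subsection{Constructing the Random Function}\label{sec:F}
Let $k\ge4$ be an integer, and put $K=k^3$, $\alpha=k^{-5}$, $\beta=k^{-2}$ and $\omega(s)=\min(e^k,1/|s|)$. Partition $[-\pi,\pi]^D$ into the sets
\[
\Omega_j=\{\xi:\ |\xi_j|>\beta,\ |\xi_d|\le\alpha\text{ for all }d\ne j\},\qquad j\in[D],
\]
and the remainder $\Omega_0$. The set $\Omega_j$ holds the frequencies that describe the two faces of a range orthogonal to axis $j$. We build one function for each set, making all random choices independently.

\stitle{One function per direction.} For $j\in[D]$, cut $\Z$ at a uniformly random coset of $2K\Z$. Let $W_j:\Z\to[-K,K]$ vanish at the cuts. Between consecutive cuts, let it take $K$ steps $+1$ and $K$ steps $-1$ in uniformly random order.

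Let $\psi(s)=\max(-1,\min(1,k\sin s))$, a smoothed square wave. Draw $\theta_j$ uniformly from $[-\pi,\pi]$. For $d\ne j$, draw $\zeta_{jd}\in[-\alpha,\alpha]$ with density proportional to $\min(ke^k,1/|s|)$. Set
\[
F_j(x)=W_j(x_j)\,\psi\Big(\theta_j+\sum_{d\ne j}\zeta_{jd}x_d\Big).
\]

\stitle{The remaining frequencies.} Let $a(\xi)=\max(\beta,\|\xi\|_\infty)$. Draw $\zeta\in\Omega_0$ with density proportional to $a(\xi)\prod_d\omega(\xi_d)$, and draw $\theta_0$ uniformly from $[-\pi,\pi]$. Set $F_0(x)=\cos(\theta_0+\zeta\cdot x)/a(\zeta)$.

\stitle{The mixture.} With $\rho=(D/\sqrt k)^{3/2}$, let
\[
F=\begin{cases}F_0&\text{with probability }\rho/(1+\rho),\\ (F_1+\dots+F_D)/(1+D/k)&\text{otherwise.}\end{cases}
\]
A step along axis $j$ changes $F_j$ by at most $1$. A step along any other axis changes it by at most $Kk\alpha=1/k$. Also $|F_j|\le k^3$, $\Lip(F_0)\le1$ and $|F_0|\le k^2$. Hence $\Lip(F)\le1$ and $|F|\le k^4$, as required.

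\subsection{Analysis of Algorithm}
\stitle{Accuracy analysis.} The first lemma reduces the variance to an integral, and the second bounds that integral.

\begin{lemma}\label{lem:bit}
Suppose $F$ has a spectral density $S$ that is positive almost everywhere. Then $\Sigma$ is invertible, $\E[\hat{\mathbf h}\mid y]=\delta_u$, and for every $R\subseteq Q$,
\[
\E[\hat{\mathbf h}(R)^2\mid y]\le\tau^{-2}\int|\tilde\one_R|^2/S.
\]
\end{lemma}
\begin{proof}
We have $\E[\hat{\mathbf h}\mid y]=\Sigma^{-1}\E[\mathbf fF(u)]=\delta_u$. For $v\ne0$, $v^\intercal\Sigma v=\int|\tilde v|^2S>0$, so the inverse exists. Now take $v=\Sigma^{-1}\one_R$ and $q=v^\intercal\Sigma v$. Since $b^2=1$, the second moment equals $\tau^{-2}q$. Parseval's identity and Cauchy--Schwarz give $q^2=\ip{\one_R}{v}^2\le q\int|\tilde\one_R|^2/S$.
\end{proof}

\begin{lemma}\label{lem:spec}
The function $F$ of Section~\ref{sec:F} has a spectral density $S$ that is positive almost everywhere. For every range $R$ with $|I_d|\le e^k$ for all $d$,
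\[
\int|\tilde\one_R|^2/S\le e^{O(D/\sqrt k)}\cdot2D\,(2k^2/\pi^2)^{D-1}.
\]
\end{lemma}

\begin{theorem}[Range query]\label{thm:upper}
For all $n,D\ge1$, $m\ge2$ and $0<\eps\le1$, the estimates \eqref{eq:est} are unbiased, and
\[
\Err\le e^{O(D/\sqrt\lambda)}\cdot\frac{2Dn}{\eps^2}\Big(\frac{2\lambda^2}{\pi^2}\Big)^{D-1}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:spec} and~\ref{app:upper}. Two features of $F$ account for the sharp constant. First, $F_j$ barely changes along the other axes, so all $D$ directions use the budget at once. Second, a square wave has twice the energy of a sinusoid of the same height. Its harmonics are not wasted, because the measure $ds/|s|$ is invariant under scaling.

\stitle{Costs and scope.} The vector $\mathbf f$ does not depend on the data and can come from public randomness. An owner then sends $D$ integers and one bit. The collector inverts one $M^D\times M^D$ matrix, where $M=O(L\lambda^2)$. For $m>1/\eps$ the mechanism does not use $m$, and it works on all of $\Z^D$. We have not optimized the lower-order terms, and claim no practical gain for moderate $\eps$.

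\section{Lower Bounds}
We now write $y$ for the whole transcript. Grouping the conditional densities of the messages by sender shows that $y$ has a density of the form $\prod_i\ell_i(y,x^{(i)})$. By privacy, after discarding a null set, each $\ell_i(y)=\ell_i(y,\cdot)$ is positive and changes by a factor at most $e^\eps$ between neighbors. Averaging and truncating do not increase the error, so we assume that $\hat c(R)$ is a function of $y$ with values in $[0,n]$.

Put $v_-=e^\eps/(e^\eps+1)^2$ and $v_+=e^\eps/(e^\eps-1)^2$. We start with a standard bound.

\begin{proposition}\label{prop:two}
For every $\eps>0$, every interactive mechanism has $\Err\ge nv_-$.
\end{proposition}
\begin{proof}
Draw the values independently and uniformly from two neighbors $x,x'$, and let $R=\{x\}$. Given $y$, the values remain independent, with odds in $[e^{-\eps},e^\eps]$. So $c(R)$ has conditional variance at least $nv_-$.
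\end{proof}

\subsection{Optimality for Small Privacy Budgets}\label{sec:small}
On a subgrid of side well below $1/\eps$, each $\ell_i(y)$ is nearly constant and, after scaling, nearly $\eps$-Lipschitz. We therefore look for a perturbation of the data distribution that changes the mass of a range but is almost invisible to Lipschitz functions.

\begin{lemma}\label{lem:wit}
Let $\eps\le1$. There are a box $G\subseteq[m]^D$ and a random pair $(R,\mu)$ taking finitely many values, with $R\subseteq G$ a range and $\mu\in\mathbb R^G$, such that:
\begin{enumerate}
\item $2\le|G|\le(2L)^D$, and the $\mathsf L^1$-diameter of $G$ is $O(D/(\eps\sqrt\lambda))$;
\item always $\mu(G)=0$, $\mu(R)=1$ and $\|\mu\|_1\le8^D$;
\item $\E\ip{\mu}{f}^2\le e^{O(D/\sqrt\lambda)}\Lip(f)^2/(\eps^2V)$ for every $f:G\to\mathbb R$.
\end{enumerate}
\end{lemma}

\begin{theorem}[Matching lower bound]\label{thm:lower}
There is an absolute constant $C$ such that, for all $n,D\ge1$, $m\ge2$ and $0<\eps\le1$, every single-round mechanism has
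\[
\Err\ge e^{-CD/\sqrt\lambda}\cdot\frac{nV}{1+C^DV/n}.
\]
Every interactive mechanism satisfies the same bound with $(CL^2)^D$ in place of $C^D$.
\end{theorem}

The proofs are in Appendices~\ref{app:wit} and~\ref{app:lower}.

\subsection{Larger Budgets and Many Dimensions}\label{sec:large}
\begin{theorem}\label{thm:dim}
For all $\eps>0$, $m\ge2$ and $D\ge1$,
\[
\liminf_{n\to\infty}\Err^*/n\ge(1-v_-/4)^{-D}-1.
\]
The mechanism of \cite{xdhz}, with a dummy value in each dimension, has $\Err/n=(1+2v_+)^D-1$.
\end{theorem}

The proof is in Appendix~\ref{app:dim}. The bound stated in \cite[Theorem~3]{xdhz} for this mechanism is $O(n((\frac12+2v_+)^D-2^{-D}))$. Its proof omits the covariances between observations. The bound is correct for each fixed $D$, but Theorem~\ref{thm:dim} shows that its hidden constant must depend on $D$.

Answering $0$ to every query has error at most $n^2$. Together with Theorems~\ref{thm:upper}--\ref{thm:dim} and Proposition~\ref{prop:two}, this gives the following.

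\begin{corollary}
Fix $D$. For all $n\ge1$ and $m\ge2$,
\[
\Err^*=\begin{cases}\Theta_D\big(\min(n^2,\ n\lambda^{2D-2}/\eps^2)\big)&\text{if }\eps\le1,\\ \Theta_D(ne^{-\eps})&\text{if }\eps\ge1.\end{cases}
\]
If $L\to\infty$ and $n/V\to\infty$, then $\Err^*=(1+o(1))\,nV$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{Expected squared error of range queries ($D$ fixed, $L\to\infty$, $n$ large)}
\begin{tabular}{ll}
\toprule
$\eps$-LDP mechanisms \cite{cks,wang,enu}&$O_D(n\eps^{-2}\log^{2D}m)$\\
Extension of \cite{hmd}, as stated in \cite{xdhz}&$O_D(n\eps^{-2}\log^{2D-2}m)$\\
Xiang et al.\ \cite{xdhz}&$(1+o(1))\,2^Dn\eps^{-2D}$\\
This work (upper and lower bound)&$(1+o(1))\,D2^Dn\eps^{-2}\big(\pi^{-1}\ln\min(m,1/\eps)\big)^{2D-2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined the optimal single-round error of range counting under $\EL$-LDP in every fixed dimension, with the exact leading constant on fine grids. On such grids and for large $n$, neither bias nor interaction improves that constant. Two questions remain open: the exact rate of exponential growth in $D$ at a fixed $\eps$, and whether interaction helps when $n$ is small.

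\appendix
\section{Missing Proofs}
Auxiliary symbols introduced in a proof are local to it.

\subsection{Proof for Lemma~\ref{lem:spec}}\label{app:spec}
\stitle{One-dimensional estimates.} Let $I$ be an interval with $l\le e^k$ points. Then
\[
|\tilde\one_I(s)|=\Big|\frac{\sin(ls/2)}{\sin(s/2)}\Big|\le\min(l,\pi/|s|)\le\pi\omega(s),
\qquad\int4\sin^2(s/2)\,|\tilde\one_I(s)|^2=2.
\]
Since $\sin^{-2}(s/2)=4/s^2+O(1)$ on $(0,\pi]$,
\[
\int|s|\,|\tilde\one_I(s)|^2=\frac2\pi\int_0^\pi\frac{1-\cos ls}{s}\,ds+O(1)=\frac2\pi\ln l+O(1).
\]
Also $1/\omega(s)\le e^{-k}+|s|$, $\int|\tilde\one_I|^2=l$, and $\int\omega=k/\pi+O(1)$. Put $\phi_d=|\tilde\one_{I_d}|^2/\omega$. For $T=k/\pi+C_1$, with a suitable absolute constant $C_1>0$, we obtain
\begin{equation}\label{eq:oned}
\int\omega\le T,\qquad\int\phi_d\le2T,\qquad\phi_d\le\pi^2\omega.
\end{equation}
Let $U=2D(2T^2)^{D-1}$. Then $U\le e^{O(D/k)}\,2D(2k^2/\pi^2)^{D-1}$.

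\stitle{The walk.} The process $W_j$ is stationary and centered, and its covariance vanishes at lags of at least $2K$. So it has a spectral density $S_W$. Two of its increments at lag $t\ne0$ lie in the same block with probability $(1-|t|/(2K))_+$. In that case their correlation is $-1/(2K-1)$, and otherwise it is $0$. The formula for the Fej\'er kernel gives the spectral density of the increments:
\begin{equation}\label{eq:walk}
4\sin^2(s/2)\,S_W(s)=\frac{2K}{2K-1}\Big(1-\frac{\sin^2Ks}{4K^2\sin^2(s/2)}\Big).
\end{equation}
For $|s|>\beta$ we have $4K^2\sin^2(s/2)\ge4k^2/\pi^2\ge k$, so \eqref{eq:walk} is at least $1-1/k$.

\stitle{The wave.} Write $\psi(s)=\sum_{r\ne0}c_re^{\mathrm irs}$. The set where $|\psi|<1$ has measure $\frac2\pi\arcsin\frac1k\le\frac1k$. Hence $\sum|c_r|^2\ge1-1/k$ and $\sum r^2|c_r|^2=\int(\psi')^2\le k$. It follows that
\begin{equation}\label{eq:wave}
\sum_{0<|r|\le k}|c_r|^2\ge1-2/k.
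\end{equation}
The normalizing constant in the density of $\zeta_{jd}$ is at most $(1+(\ln(\alpha ke^k))_+)/\pi\le k/\pi\le T$. Let $p_r$ be the density of $r\zeta_{jd}$ modulo $2\pi$. For $0<|r|\le k$ and $|s|\le\alpha$, a change of variable gives
\begin{equation}\label{eq:scale}
p_r(s)\ge T^{-1}\min(ke^k/|r|,\,1/|s|)\ge\omega(s)/T.
\end{equation}

\stitle{The sets $\Omega_j$.} Averaging over $\theta_j$ shows that $F_j$ has spectral density
\[
S_j(\xi)=S_W(\xi_j)\sum_{r\ne0}|c_r|^2\prod_{d\ne j}p_r(\xi_d).
\]
By \eqref{eq:walk}--\eqref{eq:scale}, $S_j$ is positive on $\Omega_j$, and there
\[
\frac{|\tilde\one_R(\xi)|^2}{S_j(\xi)}\le(1+O(1/k))\cdot4\sin^2(\xi_j/2)\,|\tilde\one_{I_j}(\xi_j)|^2\prod_{d\ne j}T\phi_d(\xi_d).
\]
Integrating and summing over $j$, we get
\begin{equation}\label{eq:main}
\sum_{j=1}^D\int_{\Omega_j}|\tilde\one_R|^2/S_j\le(1+O(1/k))\,U.
\end{equation}

\stitle{The set $\Omega_0$.} If $\xi\in\Omega_0$ and $|\xi_j|>\beta$, then $|\xi_d|>\alpha$ for some $d\ne j$. So on $\Omega_0$,
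\[
a(\xi)\le\beta+\sum_j\sum_{d\ne j}|\xi_j|\,\one[|\xi_d|>\alpha].
\]
Suppose $0\le g_d\le\pi^2\omega$ and $\int g_d\le B$ for all $d$, where $B\in\{T,2T\}$. Then $\int|s|g_d(s)\le\pi^2$ and $\int_{|s|>\alpha}g_d=O(\ln k)$. Since $\beta B^2=O(1)$,
\begin{equation}\label{eq:res}
\int_{\Omega_0}a(\xi)\prod_dg_d(\xi_d)=O(D^2\ln k)\,B^{D-2}.
\end{equation}
Let $z_0=\int_{\Omega_0}a(\xi)\prod_d\omega(\xi_d)$. The law of $\zeta$ is symmetric, so $F_0$ has spectral density $S_0(\xi)=\prod_d\omega(\xi_d)/(2z_0a(\xi))$ on $\Omega_0$, and $0$ elsewhere. By \eqref{eq:oned}, we may apply \eqref{eq:res} with $g_d=\omega$ and with $g_d=\phi_d$. This gives
\begin{equation}\label{eq:rest}
\int_{\Omega_0}\frac{|\tilde\one_R|^2}{S_0}=2z_0\int_{\Omega_0}a(\xi)\prod_d\phi_d(\xi_d)=O(D^4\ln^2k)(2T^2)^{D-2}=O(\rho^2)\,U,
\end{equation}
where the last step uses $k^{-2}\ln^2k=O(k^{-3/2})$.

\stitle{The mixture.} The functions $F_1,\dots,F_D$ are independent and centered. Hence
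\[
(1+\rho)S=\rho S_0+(1+D/k)^{-2}(S_1+\dots+S_D),
\]
which is positive on every part of the partition. By \eqref{eq:main} and \eqref{eq:rest},
\[
\int|\tilde\one_R|^2/S\le(1+\rho)\big[(1+D/k)^2(1+O(1/k))+O(\rho)\big]U\le e^{O(D/\sqrt k)}U,
\]
because $1+O(z^{3/2})\le e^{O(z)}$ for $z\ge0$. \qed

\subsection{Proof for Theorem~\ref{thm:upper}}\label{app:upper}
Consider an owner with value $x$, and let $Y$ be her term in \eqref{eq:est}. By Lemma~\ref{lem:bit},
\[
\E[Y\mid y]=\sum_t\chi(t)\one_R(y+u+t).
\]
If $m\le1/\eps$, this equals $\one_R(x)$. Otherwise $y+u=x+Z-\clip(Z)$, and $Z-\clip(Z)$ has law $\kappa^{\otimes D}$. Then $\E Y=\sum_t(\chi*\kappa^{\otimes D})(t)\one_R(x+t)=\one_R(x)$. So $\hat c(R)$ is unbiased.

Each set $(R-y-t)\cap Q$ is empty or a range with at most $M\le e^k$ points per side. Minkowski's inequality, applied conditionally on $y$, and Lemmas~\ref{lem:bit} and~\ref{lem:spec} give
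\[
\E Y^2\le\|\chi\|_1^2\,\tau^{-2}\,e^{O(D/\sqrt k)}\,2D(2k^2/\pi^2)^{D-1}.
\]
We have $\lambda\le k\le\lambda+2\ln\lambda+O(1)$, so $(k/\lambda)^{2D-2}\le e^{O(D/\sqrt\lambda)}$. Since $\eps\le1/L=e^{1-\lambda}$, we have $\eps_1k^4=O(1/\lambda)$, and thus $\tau^{-2}\le e^{O(1/\lambda)}\eps^{-2}$. By \eqref{eq:chi}, $\|\chi\|_1^2\le e^{O(D/\lambda)}$. Hence $\E Y^2\le e^{O(D/\sqrt\lambda)}V$. The owners' terms are independent, so their variances add. \qed

\subsection{Proof for Lemma~\ref{lem:wit}}\label{app:wit}
Let $\lambda_0$ be a sufficiently large absolute constant. If $\lambda<\lambda_0$, let $G$ consist of two neighbors $x,x'$, and take $R=\{x\}$ and $\mu=\delta_x-\delta_{x'}$. All three claims hold, because in this case $\eps^2V\le e^{O(D)}=e^{O(D/\sqrt\lambda)}$.

Now let $\lambda\ge\lambda_0$, and put
\[
K=\lceil\lambda\rceil,\qquad N=\lfloor L/\lambda^2\rfloor,\qquad r=N+K,\qquad w=\lfloor L/\lambda\rfloor.
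\]
Then $2\le K<N$, $r/w=O(1/\lambda)$, $4r\le w$ and $2w+1\le L$. Let $G$ be a subgrid of $[m]^D$, which we identify with $\{0,\dots,2w\}^D$. Its diameter is $2wD\le2D/(\eps\lambda)$, so claim~1 holds.

\stitle{Two filters.} Define functions on $\Z$ by
\[
\sigma(t)=\frac{(K-|t|)_+}{K^2},\qquad h_0(t)=\frac{(1-|t|/N)_+}{\pi t}\ \ (h_0(0)=0),\qquad g=\delta_0-\sigma,\qquad h=\sigma*h_0.
\]
The function $\sigma$ is the law of the difference of two independent uniform elements of $[K]$, so $0\le\tilde\sigma\le1$. Up to a factor $\mathrm i$, $\tilde h_0$ is a Fej\'er mean of the sawtooth $1-s/\pi$ on $(0,2\pi)$, so $|\tilde h_0|\le1$. Therefore $|\tilde g|^2+|\tilde h|^2\le1$. The kernels $\nu_j(t)=g(t_j)\prod_{d\ne j}h(t_d)$ on $\Z^D$ thus satisfy
\begin{equation}\label{eq:mult}
\sum_j|\tilde\nu_j(\xi)|^2\le\prod_d\big(|\tilde g(\xi_d)|^2+|\tilde h(\xi_d)|^2\big)\le1.
\end{equation}
Both $g$ and $h$ sum to zero and are supported in $[-r,r]$. Since $h_0$ is odd and nonnegative on the positive integers,
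\[
\eta:=\sum_{t\ge1}h(t)=\sum_{|s|<K}\sigma(s)\sum_{t\ge1-s}h_0(t)\ge\sum_{t\ge K}h_0(t)\ge\frac{\ln(N/K)-1}{\pi}=\frac{\lambda-O(\ln\lambda)}\pi.
\]
Finally, $\|g\|_1\le2$ and $\|h\|_1\le\|h_0\|_1\le\frac2\pi\ln N\le4\eta$.

\stitle{A random functional.} Let $\nabla_jf(x)=f(x+e_j)-f(x)$, where $e_j$ is the $j$th unit vector. For $s\in\{0,1\}^D$ and $z\in\{0,\dots,w-1\}^D$, define
\[
U_s(z)=\sum_j\sum_t\nu_j(t)\,\nabla_jf\big(ws+((z+t)\bmod w)\big).
\]
This is a sum of $D$ cyclic convolutions. By Parseval's identity on $\Z_w^D$, Cauchy--Schwarz and \eqref{eq:mult}, the average of $U_s^2$ is at most $D\,\Lip(f)^2$. Since $g$ and $h$ sum to zero, $U_s$ has average zero along every axis-parallel line.

Draw $2D$ numbers $z_{d,0},z_{d,1}$ ($d\in[D]$) independently and uniformly from $\{0,\dots,w-1\}$. Put
\[
\Phi(f)=\sum_{s\in\{0,1\}^D}(-1)^{s_1+\dots+s_D}\,U_s(z_{1,s_1},\dots,z_{D,s_D}).
\]
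If $s_d\ne s'_d$, then $z_{d,s_d}$ does not occur in the term for $s'$. Averaging over it shows that the terms for $s$ and $s'$ are orthogonal. Hence
\begin{equation}\label{eq:phi}
\E\,\Phi(f)^2\le2^DD\,\Lip(f)^2.
\end{equation}

\stitle{The range.} Condition on the event that all $2D$ numbers lie in $[r,w-1-r]$. It has probability $(1-2r/w)^{2D}\ge e^{-O(D/\lambda)}$, and on it the reduction modulo $w$ has no effect. Let $I_d=[z_{d,0}+1,\ w+z_{d,1}]$ and $R=\prod_dI_d$. For $|t|\le r$,
\begin{align*}
\one_{I_d}(z_{d,0}+t)&=\one[t\ge1],&\nabla\one_{I_d}(z_{d,0}+t)&=\one[t=0],\\
\one_{I_d}(w+z_{d,1}+t)&=1-\one[t\ge1],&\nabla\one_{I_d}(w+z_{d,1}+t)&=-\one[t=0].
\end{align*}
So for $f=\one_R$, the sum over $t$ in $U_s$ factors over the coordinates. Coordinate $j$ contributes $(-1)^{s_j}g(0)$, and each $d\ne j$ contributes $(-1)^{s_d}\eta$. Thus
\[
\Phi(\one_R)=H:=2^DD(1-1/K)\eta^{D-1}.
\]
Define $\mu$ by $\ip\mu f=\Phi(f)/H$. Then $\mu(G)=0$, $\mu(R)=1$, and
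\[
\|\mu\|_1\le2^DD\cdot2\|g\|_1\|h\|_1^{D-1}/H\le8\cdot4^{D-1}\le8^D.
\]
By \eqref{eq:phi}, under the conditioning,
\[
\E\ip\mu f^2\le\frac{e^{O(D/\lambda)}\Lip(f)^2}{2^DD(1-1/K)^2\eta^{2D-2}}\le\frac{e^{O(D/\sqrt\lambda)}\Lip(f)^2}{2^DD(\lambda/\pi)^{2D-2}}.
\]
The last denominator equals $\eps^2V$. \qed

\subsection{Proof for Theorem~\ref{thm:lower}}\label{app:lower}
If the values are drawn independently from a distribution $p$ on a set $G$, the transcript has density $P_p(y)=\prod_i\ip{\ell_i(y)}p$. Define
\[
\mathcal I_p(\mu)=\sum_i\E_{y\sim P_p}\frac{\ip{\ell_i(y)}\mu^2}{\ip{\ell_i(y)}p^2}.
\]
For a single-round mechanism we take $\ell_i$ to be the density of the $i$th report $y_i$. Then
\begin{equation}\label{eq:single}
\mathcal I_p(\mu)=\sum_i\int\frac{\ip{\ell_i(y_i)}\mu^2}{\ip{\ell_i(y_i)}p}\,dy_i.
\end{equation}
We use the following form of the van Trees inequality \cite{gl,bco}.

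\begin{lemma}\label{lem:vt}
Let $\mu(G)=0$ and $\mu(R)=1$. Let $\mathcal P$ be a polytope of distributions on $G$ whose affine hull is parallel to $\mu$. Draw $p$ from a smooth density $q$ on $\mathcal P$ that vanishes exactly on the relative boundary, and let $J=\E(\partial_\mu\ln q)^2$. Then
\[
\sqrt{\Err/n}+\sqrt{\E[p(R)(1-p(R))]}\ge\sqrt{\frac n{J+\E\,\mathcal I_p(\mu)}}.
\]
\end{lemma}
\begin{proof}
The transcript density integrates to $1$ for every dataset. By multilinearity, $\int\prod_i\ip{\ell_i(y)}{v_i}\,dy=\prod_iv_i(G)$ for all vectors $v_i$. Since $\mu(G)=0$, the terms of
\[
\partial_\mu\ln P_p=\sum_i\ip{\ell_i}\mu/\ip{\ell_i}p
\]
are centered and uncorrelated under $P_p$. So $\E(\partial_\mu\ln(qP_p))^2=J+\E\,\mathcal I_p(\mu)$.

Let $\Delta=\hat c(R)/n-p(R)$. Integrating by parts in the direction $\mu$ gives $\E[\Delta\,\partial_\mu\ln(qP_p)]=\mu(R)=1$. By Cauchy--Schwarz, $\E\Delta^2\ge1/(J+\E\,\mathcal I_p(\mu))$. On the other hand, $c(R)$ is binomial given $p$. The triangle inequality therefore bounds $\sqrt{n\E\Delta^2}$ by the left side of the claim.
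\end{proof}

Take $G$ and $(R,\mu)$ from Lemma~\ref{lem:wit}. On $G$, each $\ell=\ell_i(y)$ satisfies
\[
\Lip(\ell)\le\eps\max_G\ell\le\eps\,e^{O(D/\sqrt\lambda)}\min_G\ell.
\]
So for an absolute constant $C_2>0$ and $A=e^{C_2D/\sqrt\lambda}/V$,
\begin{equation}\label{eq:info}
\E_\mu\ip\ell\mu^2\le A\,(\min_G\ell)^2.
\end{equation}
In each model we now find a pair $(R,\mu)$ and a prior with $\E\,\mathcal I_p(\mu)\le nA$.

\stitle{Single-round mechanisms.} Replace the denominators in \eqref{eq:single} by $\min_G\ell_i(y_i)$. This gives an upper bound that does not depend on $p$. By \eqref{eq:info} and $\int\min_G\ell_i(y_i)\,dy_i\le1$, its average over $\mu$ is at most $nA$. Fix a pair for which it is at most $nA$. Let
\[
p=(|\mu|+\theta\mu)/\|\mu\|_1,
\]
where $\theta\in[-1,1]$ has density $\cos^2(\pi\theta/2)$. Then $J=\pi^2\|\mu\|_1^2\le\pi^264^D$.

\stitle{Interactive mechanisms.} Let $q(p)\propto\prod_{x\in G}p(x)^2$ on the whole simplex. The law of $(p,y)$ does not depend on $\mu$, so by \eqref{eq:info} some pair has $\E\,\mathcal I_p(\mu)\le nA$. Put $B=(3|G|-1)(3|G|-2)$. The Dirichlet moment formula gives $\E[p(x)^{-2}]=B/2$, and $\E[(p(x)p(x'))^{-1}]=B/4$ for $x\ne x'$. Since $\mu(G)=0$,
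\[
J=4\,\E\Big(\sum_x\frac{\mu(x)}{p(x)}\Big)^2=B\|\mu\|_2^2\le9(2L)^{2D}64^D.
\]

\stitle{Removing the sampling term.} Let $u=\sqrt{\Err/n}$ and $z=\sqrt{A+J/n}$. Lemma~\ref{lem:vt} gives $u+\frac12\ge1/z$, that is,
\[
1/u\le z\,(1+1/(2u)).
\]
Proposition~\ref{prop:two} gives $u\ge0.4$, so $1/u\le\frac94z$. Substituting this back gives $1/u\le z(1+\frac98z)$. Use the first of these two bounds if $J/n>A$, and the second otherwise. In both cases,
\[
n/\Err=u^{-2}\le(1+2\sqrt A)^2(A+11J/n).
\]
Since $\eps^2\le1/\lambda$ and $\pi^2/(2\lambda^2)\le e^{O(1/\sqrt\lambda)}$, we have $A\le e^{O(D/\sqrt\lambda)}/\lambda$. So $(1+2\sqrt A)^2\le e^{O(D/\sqrt\lambda)}$, and
\[
\Err\ge e^{-O(D/\sqrt\lambda)}\,\frac{nV}{1+11JV/n}.
\]
The two bounds on $J$ give the two statements. \qed

\subsection{Proof for Theorem~\ref{thm:dim}}\label{app:dim}
\stitle{A two-point inequality.} Restrict the data to a subcube, which we identify with $\{0,1\}^D$. Put $t=v_-/2$ and $\gamma=1-t/2$. In one dimension, let the triple $(R,p,\mu)$ be
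\[
\big(\{0,1\},(\tfrac12,\tfrac12),(\tfrac12,\tfrac12)\big),\qquad\big(\{0\},(1,0),(1,-t)\big),\qquad\big(\{1\},(0,1),(-t,1)\big)
\]
with probabilities $\frac12,\frac14,\frac14$. In $D$ dimensions, take the product of $D$ independent such triples. Then $p(R)=\mu(R)=1$ always. We claim that
\begin{equation}\label{eq:tensor}
\E\,\frac{\ip b\mu^2}{\ip ap}\le\Big(\frac\gamma2\Big)^D\sum_x\frac{b(x)^2}{a(x)}
\end{equation}
for every real vector $b$ and every positive vector $a$ whose ratios between neighbors are at most $e^\eps$.

For $D=1$, put $z_x=b(x)/\sqrt{a(x)}$, $r=\sqrt{a(1)/a(0)}$ and $h=r+1/r$. Then $4\le h^2\le1/v_-=1/(2t)$. Four times the left side of \eqref{eq:tensor} equals
\[
\frac{(z_0+rz_1)^2}{1+r^2}+(z_0-trz_1)^2+(z_1-tz_0/r)^2=2\|z\|_2^2-z^\intercal Nz,
\]
where
\[
N=\begin{pmatrix}r/h-t^2/r^2&th-1/h\\ th-1/h&1/(rh)-t^2r^2\end{pmatrix}.
\]
This matrix has trace $1-t^2(h^2-2)\in(0,1]$ and determinant $2t-t^2(2h^2-3)+t^4\ge t$. Both eigenvalues are therefore at least $t$, which proves the case $D=1$.

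For $D>1$, fix the product $(p',\mu')$ of the last $D-1$ factors. Apply the case $D=1$ to the vectors $\ip{b(x_1,\cdot)}{\mu'}$ and $\ip{a(x_1,\cdot)}{p'}$, indexed by $x_1$. The second vector still has ratios at most $e^\eps$. Averaging over $(p',\mu')$ and using induction on both slices proves \eqref{eq:tensor}.

\stitle{The lower bound.} Apply \eqref{eq:tensor} with $a=b=\ell_i(y_i)$, integrate over $y_i$, and sum over $i$. By \eqref{eq:single}, some triple has $\mathcal I_p(\mu)\le n\Gamma$, where $\Gamma=\gamma^D$. Let $s$ be the total mass of $\mu$. Expanding the square gives
\[
0\le\mathcal I_p(\mu-sp)=\mathcal I_p(\mu)-ns^2,
\]
so $s<1$. The vector $\bar\mu=(\mu-sp)/(1-s)$ has total mass $0$ and $\bar\mu(R)=1$. Moreover,
\[
\frac{\mathcal I_p(\bar\mu)}n\le\frac{\Gamma-s^2}{(1-s)^2}\le\frac\Gamma{1-\Gamma},
\]
where the last inequality is equivalent to $(\Gamma-s)^2\ge0$.

Fix $\delta\in(0,1)$ and let $p_\theta=(1-\delta)p+\delta(|\bar\mu|+\theta\bar\mu)/\|\bar\mu\|_1$, where $\theta\in[-1,1]$ has density $\cos^2(\pi\theta/2)$. Then $p_\theta\ge(1-\delta)p$ and $p_\theta(R)\ge1-\delta$. There are only finitely many triples, so $J=\pi^2\|\bar\mu\|_1^2/\delta^2$ is bounded independently of $n$ and of the mechanism. Lemma~\ref{lem:vt} and \eqref{eq:single} give
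\[
\sqrt{\Err/n}+\sqrt\delta\ge\Big(\frac Jn+\frac\Gamma{(1-\delta)(1-\Gamma)}\Big)^{-1/2}.
\]
Letting $n\to\infty$ and then $\delta\to0$ yields $\liminf\Err^*/n\ge1/\Gamma-1$.

\stitle{The mechanism of \cite{xdhz}.} Its correction matrix is a Kronecker power, so an owner's contribution to $\hat c(R)$ is a product of $D$ independent factors. With the dummy value, the $d$th factor is $\frac{e^\eps+1}{2(e^\eps-1)}$ times the sum or difference of two independent randomized-response signs. It has mean $\one_{I_d}(x_d)$ and variance $2v_+$. The product therefore has variance $\prod_d(\one_{I_d}(x_d)+2v_+)-\one_R(x)$. This is largest for $x\in R$, where it equals $(1+2v_+)^D-1$. \qed

\end{document}
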